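# Seven Shared Points: A Near-Linear Communication Lower Bound for Distributed Bundle Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus methods for bundle adjustment divide the cameras among nodes and exchange only the points that the nodes have in common. We show that, in the worst case, a small overlap saves almost no communication, whatever method is used. We construct calibrated instances with at most $m$ cameras and $O(m)$ observations, divided in a prescribed way between two nodes that share seven points. Every randomized protocol must exchange $\Omega(m/\log^3 m)$ bits to reduce their reprojection error by a certain constant factor while keeping depths positive. Sending all the observations costs $O(m\log m)$ bits.

The instances are noise-free. Among positive-depth configurations no worse than the initial estimate, the true scene is the only stationary point up to similarity, and a Polyak–Łojasiewicz inequality holds with a quasi-polynomial constant. With $O(\log^4m)$ shared points the constant is polynomial. The same construction shows that refinement is P-hard under such an inequality with a polynomial constant.

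## 1. Introduction

Image collections have outgrown single computers, and the final refinement of a reconstruction is now often spread over several. It is therefore natural to ask how much these computers must tell each other.

Eriksson, Bastian, Chin and Isaksson [7] partition the cameras, give each node a copy of the points it sees, and reconcile the copies by Douglas–Rachford splitting. They assume a good initialization, and their convergence theorem assumes unique minimizers and depths bounded from below. They place no restriction on the scene, the partition or the degree of parallelism. Later work has developed ADMM variants [20], consensus on cameras [24], covariance weighting [16] and acceleration [8]. The effect of conditioning on iterative solvers is studied in [14].

A round of point consensus is cheap when few points are shared, and one may hope that a better method would make the whole computation cheap. For convex problems this is so. Tsitsiklis and Luo [22] minimize a sum of two Lipschitz convex functions of $d$ common variables with a number of bits polynomial in $d$ and in the number of digits required. Lower bounds for convex problems, such as [2, 23], accordingly rely on many shared variables or many nodes.

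Less is known in the non-convex case. Structure-from-Motion with missing data is NP-hard [18], but that result concerns global optimization. Query lower bounds for stationary points [12, 13] do not cover nodes that may send arbitrary functions of their data. The closest result is due to Babichenko, Dobzinski and Nisan [3], building on [9]. They show that finding a local optimum of the sum of two tables of size $N$, on a grid of constant dimension, takes $\Omega(\sqrt N)$ bits. For tables the square root cannot be improved, because of the sampling algorithm of Aldous [1].

This paper proves a bound that is nearly linear in the size of the input, and proves it for the reprojection error itself. The two nodes share seven points, the data are exact, and gradient flow from the initial estimate converges to the true scene. Even so, no protocol improves on sending all the observations by more than a factor $O(\log^4 m)$. We know of no earlier communication lower bound for bundle adjustment that covers all algorithms. We also show that, unless P = NC, no number of processors polynomial in $m$ can perform refinement in polylogarithmic time. Both are worst-case results for calibrated cameras, and the scenes are artificial.

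Several tools are borrowed. These are query-to-communication lifting [5], verifiable lines [4], the embedding of a path in a continuous problem [11, 13], and von Staudt's arithmetic with collinear points, as used by Mnëv [17]. We add two ingredients:

* A path whose steps are secret-shared among many table cells. This defeats sampling, and is similar in spirit to hardness condensation [21].
* A camera network that simulates a circuit without creating stationary points anywhere in the initial sublevel set.

Section 2 defines the problem. Section 3 constructs a hard polynomial system, and section 4 turns it into a scene. The lower bounds are stated and proved in section 5.

## 2. Calibrated Bundle Adjustment on Two Nodes

A camera has a rotation $R\in SO(3)$ and a centre $Z\in\mathbb R^3$. If $R(X-Z)=(a,b,d)$, the point $X$ has *depth* $d$ and image $(a/d,b/d)$. A configuration $p$ of cameras and points is *admissible* if every observed point has positive depth. Let $r(p)$ be the vector of differences between predicted and measured images. Bundle adjustment minimizes

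$$f(p)=\|r(p)\|_2^2. \tag{1}$$

This function is invariant under similarities. We *normalize* $p$ by fixing the pose of one designated camera and its distance to a second. Gradients are taken on the manifold of normalized configurations, with the product metric.

The next definition expresses that an initial estimate $p^0$ is good. Its implied constants are absolute.

**Definition 2.1.** An instance is *$\kappa$-benign* if every admissible $p$ with $f(p)\le f(p^0)$ can be normalized, and the set $L$ of these normalized configurations has the following properties.

1. $L$ is compact. Throughout $L$, all centres and points have norm $O(1)$ and all depths are $\Omega(1)$.
2. $L$ contains exactly one zero $p^*$ of $f$.
3. $\sqrt{f(p)}\le\kappa\|\nabla f(p)\|_2$ for all $p\in L$.

Property 3 is the Polyak–Łojasiewicz inequality [19]. It makes $p^*$ the only stationary point in $L$. Gradient flow from $p^0$ stays in $L$ and decreases $f$ exponentially, so it converges to $p^*$.

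As in [7], the cameras are partitioned between nodes, here called Alice and Bob. Each knows the observations of its own cameras, and the initial estimate of those cameras and of the points they see. A point seen by both nodes is *shared*. A protocol may use public randomness, unlimited local computation and any number of rounds. Its cost is the worst-case number of bits exchanged.

## 3. Protocols and Circuits

Logarithms are to base two. We use the following case of [5, Theorem 1.2].

**Lifting theorem.** *Let $\mathcal S$ be a search problem on $N$ bits that needs $q$ randomized queries for error $0.4$, with $N$ and $q$ sufficiently large. Replace each input bit by the inner product modulo 2 of two blocks of $C\log N$ bits, one held by each node, where $C$ is a large enough absolute constant. Then solving $\mathcal S$ with error $1/3$ costs $\Omega(q\log N)$ bits.*

Promise problems are included, by allowing any output outside the promise.

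### 3.1. A Hidden Sequence

Let $\sigma_1,\dots,\sigma_T\in\{0,1\}^n$, and put $\sigma_0=\sigma_{T+1}=0$. A *checker* for this sequence is a circuit of binary AND gates, NOT gates and constants. On input $\sigma$ it outputs bits $e_1,\dots,e_T$ and strings $\sigma^-,\sigma^+$. We require that $e_t=0$ exactly when $\sigma=\sigma_t$, and that in this case $\sigma^\pm=\sigma_{t\pm1}$. The last bit $\beta$ of $\sigma_T$ is the *answer*.

Let $T=2^D$, and take $D$ tables with $T$ cells each. Choose a uniform bit $\beta$ and independent uniform permutations $\pi_1,\dots,\pi_D$ of $\{1,\dots,T\}$ that fix 1. *Group $t$* consists of cell $\pi_i(t)$ of table $i$, for $i=1,\dots,D$.

The string $\sigma_t$ lists the addresses of group $t$, followed by a bit that is $0$ for $t<T$ and $\beta$ for $t=T$. Thus $n=D^2+1$, and $\sigma_1$ is known in advance. Each cell of group $t$ stores the label $t$ and a *share* of $3n$ bits. The $D$ shares are uniform subject to their XOR being $(\sigma_{t-1},\sigma_t,\sigma_{t+1})$.

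**Lemma 3.1.** *For large $T$, an algorithm that reads at most $T/8$ cells finds $\beta$ with probability at most $1/2+1/T$.*

*Proof.* We may assume that the algorithm is deterministic and never reads a cell twice. Call a group *open* once all its cells have been read. A *jump* occurs when a group $t>1$ opens before group $t-1$.

Before the first jump, the open groups are $1,\dots,j$ for some $0\le j\le T/8$. The shares read from other groups are uniform and independent of the permutations and of $\beta$. The history therefore reveals only the labels read and the addresses of groups $1,\dots,j+1$. Conditionally on it, $\beta$ is uniform, and the remaining labels of each table are arranged uniformly on at least $T/2$ cells.

Hence the next read hits a given group $t>j+1$ with probability at most $2/T$. A first jump at $t$ needs $D$ such hits, so it has probability at most
$$\binom{T/8}{D}(2/T)^D\le4^{-D}=T^{-2}.$$
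Sum over $t$. Without a jump, $\beta$ remains uniform. ∎

The tables contain $O(T\log^3T)$ bits. Divide them between Alice and Bob as in the lifting theorem. Then

$$\text{finding }\beta\text{ costs }\Omega(T\log T)\text{ bits.} \tag{2}$$

The sequence nevertheless has a small checker. Alice's part of the circuit passes the addresses in $\sigma$ to Bob's part. That part returns his blocks for the $D$ addressed cells, which take $\ell=\Theta(\log^4T)$ bits. Alice's part looks up her own blocks and recovers the cells. It sets $e_t=0$ if all labels equal $t$ and the middle third of the XOR equals $\sigma$. The other two thirds are $\sigma^\pm$.

Each bit looked up is an OR of at most $T$ address indicators. So this checker has size $O(T\log^4T)$ and depth $O(\log T)$. Each node can build its part from its own input.

### 3.2. From a Sequence to a Polynomial System

An *arithmetic circuit* has inputs $w\in[-1,1]^N$, the constant $1/2$, and binary gates $+,-,\times$. It is *bounded* if every gate value lies in $[-4,4]$ for all inputs. By induction, the gates of a bounded circuit of depth $\Delta$ have first and second derivatives of norm $2^{O(\Delta)}$.

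Write $|\cdot|$ for the maximum norm and its operator norm. Put $\varepsilon=1/128$. Let $\alpha\le1/8$ be a constant power of two, to be fixed in section 4.3.

**Lemma 3.2.** *Suppose a sequence has a checker of size at most $M$ and depth at most $\Delta$, where $M\ge T+n$ is large and $\log M\le\Delta\le\sqrt M$. Then there is a bounded circuit $\Phi$ with $N=2n+1$ inputs and outputs, depth $O(\Delta)$ and size $O(M+Tn+(T+n)\log M)$, with these properties.*

*(a) $\Phi$ has exactly one zero. Wherever $|\Phi(w)|\le\varepsilon/2$, we have $|w|\le3/4$ and $|D\Phi(w)^{-1}|\le2^{O(\Delta)}$.*

*(b) Wherever $|\Phi(w)|\le\varepsilon\alpha/2$, one marked coordinate of $w$ is within $1/16$ of $\beta-1/2$.*

*(c) A point $w^0$ determined by $\sigma_1$ satisfies $\|\Phi(w^0)\|_2\le5\varepsilon\alpha$.*

*Proof.* Put $\nu=2^{-M}$, and call a quantity *negligible* if it is at most $2^{O(\Delta)}\nu$. Let $\tau$ be the largest power of two with $T\tau\le\alpha$, and let $\mu=\tau/8$.

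*A step function.* The polynomial $h(t)=t^2(3-2t)$ is an increasing map of $[0,1]$ to itself. It satisfies $h(1-t)=1-h(t)$ and $h(t)\le3t^2$. Also $h(\frac12+s)\ge\frac12+\frac98s$ for $0\le s\le\frac38$. Applying $h$ to $\frac12+\frac z8$ a total of $O(\log(1/\mu)+\log M)$ times therefore gives an increasing $S:[-4,4]\to[0,1]$ with
$$S(z)\le\nu\quad(z\le-\mu),\qquad S(z)\ge1-\nu\quad(z\ge\mu).$$

*A curve.* Write $w=(x,y)$, where $x$ is a clock and $y$ consists of two registers of length $n$. "Register $t$" means register $t\bmod2$. A string $\sigma$ is represented by $\bar\sigma=\sigma-\frac12\in\{\pm\frac12\}^n$.

For integers and half-integers $t\in[1,T]$, put $x_t=3\alpha-t\tau$ and $\theta_t(x)=S(x_t-x)$. Put $\theta_{1/2}=1$ and $\theta_{T+1/2}=0$. The weights $\lambda_t=\theta_{t-1/2}-\theta_{t+1/2}$, for $t=1,\dots,T$, are nonnegative and sum to one.

Let $\gamma_t(x)$ have $\bar\sigma_t$ in register $t$ and $(1-\theta_t)\bar\sigma_{t-1}+\theta_t\bar\sigma_{t+1}$ in the other register. Put $\gamma=\sum_t\lambda_t\gamma_t$. We claim that

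$$\lambda_t(x)>\nu\ \Longrightarrow\ \text{register $t$ of $\gamma(x)$ is within $3\nu$ of $\bar\sigma_t$.} \tag{3}$$

Indeed, $\lambda_t>\nu$ forces $x>x_{t+1/2}-\mu$ if $t<T$, and $x<x_{t-1/2}+\mu$ if $t>1$. Hence $\theta_s\ge1-\nu$ for $s\le t-1$, and $\theta_s\le\nu$ for $s\ge t+1$. The indices other than $t-1,t,t+1$ thus have total weight at most $2\nu$. For those three indices, register $t$ of $\gamma_s$ is within $\nu$ of $\bar\sigma_t$.

*The circuit.* For each register, feed the values $S(y_j)$ to a copy of the checker, with NOT replaced by $1-a$ and AND by $ab$. Using the entries and the copy belonging to register $t$, define
$$E_t=1-(1-e_t)\prod_j\Big(1-S(y_j+\tfrac14)+S(y_j-\tfrac14)\Big)\in[0,1].$$
Define $\Gamma_t$ like $\gamma_t$, but with the values $S(y_j)$ in place of $\sigma_t$ and the outputs $\sigma^\pm$ in place of $\sigma_{t\pm1}$. Its entries lie in $[-\frac12,\frac12]$. Set

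$$\Phi(x,y)=\Big(\varepsilon x+\sum_t\lambda_tE_t,\ \ y-\sum_t\lambda_t\Gamma_t\Big). \tag{4}$$

With balanced trees for sums and products, this circuit is bounded and has the stated size and depth.

Call $t$ *correct* if every entry of register $t$ has magnitude at least $1/8$ and the same sign as in $\bar\sigma_t$. There are three facts.

* If $t$ is not correct, then $E_t\ge1/2$. Either the product nearly vanishes or $e_t$ is nearly 1.
* If $t$ is correct, then $\Gamma_t-\gamma_t$ is negligible.
* If register $t$ is within $1/8$ of $\bar\sigma_t$, then $E_t$ is also negligible.

*Proof of (a).* Suppose $|\Phi|\le\varepsilon/2$. Then $\sum\lambda_tE_t\le3\varepsilon/2$, so the incorrect indices have total weight at most $3\varepsilon$. Consequently $|y-\gamma(x)|\le4\varepsilon=1/32$.

On the larger tube $|y-\gamma(x)|\le1/16$, statement (3) and the three facts show that $\Phi$ differs negligibly from
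$$\Phi^\circ(x,y)=(\varepsilon x,\ y-\gamma(x)).$$
In particular, $|\Phi|\le\varepsilon/2$ implies $|w|\le3/4$.

The map $\Phi^\circ$ is a diffeomorphism from the tube onto the box $Q=[-\varepsilon,\varepsilon]\times[-\frac1{16},\frac1{16}]^{2n}$. It and its inverse have first and second derivatives bounded by $2^{O(\Delta)}$. In the coordinates $z=\Phi^\circ(w)$ we have $\Phi=z+g(z)$, where $g$ is negligible and $|D^2g|\le2^{O(\Delta)}$. Taylor's formula with step $2^{-M/2}$ gives
$$|Dg|\le2^{-M/2+O(\Delta)}\le1/2\quad\text{on }\tfrac34Q.$$
This smaller box contains all points with $|\Phi|\le\varepsilon/2$, and $-g$ is a contraction of it into itself. This gives the unique zero and the bound on $D\Phi^{-1}$.

*Proof of (b) and (c).* If $|\Phi|\le\varepsilon\alpha/2$, then $|x|\le\alpha$, so $\lambda_T\ge1-\nu$. By (3), register $T$ is within $1/16$ of $\bar\sigma_T$, and we mark its last entry.

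For (c), take $x=4\alpha$ and registers $\bar\sigma_0,\bar\sigma_1$. Then $y-\gamma(x)$ is negligible, so $\Phi(w^0)$ is negligibly far from $(4\varepsilon\alpha,0)$. ∎

**Four wires suffice.** Apply the lemma to the checker of section 3.1. Give Bob his parts of the two copies, and give Alice everything else. Then $\Delta=O(\log T)$, and $O(\log^4T)$ gate values cross between the nodes.

To reduce this number to four, replace each of the four messages $s_1,\dots,s_\ell\in[0,1]$ by $u=\sum_j4^{-j}s_j$. Take $\mu=\min(\tau,4^{-\ell})/8$, and let the receiver compute
$$s'_j=S\Big(u-\sum_{i<j}4^{-i}s'_i-\tfrac124^{-j}\Big).$$
The values $s'_j$ always lie in $[0,1]$. Suppose $s$ is negligibly close to a Boolean string. By induction on $j$, the argument of $S$ is then, up to negligible error, at least $4^{-j}/2$ for a one and at most $-4^{-j}/6$ for a zero. So $s'$ is within $\nu$ of the same string.

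The proof of Lemma 3.2 needs nothing else from these messages. Now $S$ has depth $O(\ell)$, so (a)–(c) hold with $\Delta=O(\ell^2)=O(\log^8T)$. In both versions the circuit has size $O(T\log^4T)$.

## 4. Hard Instances of Bundle Adjustment

Use world coordinates $(\xi_1,\xi_2,\xi_3)$, and represent a number $a$ by the point $[a]=(0,a,0)$. Let $\Pi_i$ be the plane $\xi_1=i$ for $i=0,1,2$, and let $\Pi_*$ be the plane $\xi_2=0$.

A *step* constructs the intersection $\langle A,B\rangle_i$ of the line $AB$ with $\Pi_i$. With $B'=\langle[b],(1,0,0)\rangle_2=(2,-b,0)$, direct calculation gives

$$\begin{aligned}
[a-b]&=\big\langle\langle[a],B'\rangle_1,(2,0,0)\big\rangle_0, & [b/2]&=\langle B',(\tfrac23,0,0)\rangle_0,\\
[ab/8]&=\big\langle\langle[a],(2,-8,0)\rangle_*,B'\big\rangle_0, & [8b]&=\langle B',(\tfrac{16}9,0,0)\rangle_0.
\end{aligned}\tag{5}$$

The two inner points are $(1,\frac{a-b}2,0)$ and $(\frac{2a}{a+8},0,0)$. Since $a+b=a-(0-b)$, each gate takes $O(1)$ steps.

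Call a pair $(A,B)$ *nominal* for a step if it occurs there for some operands and result in $[-4,4]$. Nominal pairs form a compact set. Their points lie in $\xi_3=0$, have norm below 9, and are at least $2/9$ apart. The constructed point has norm below 5. The slope $d\xi_2/d\xi_1$ of $AB$ has magnitude at most 6, and at least 2 when the target is $\Pi_*$. All intersections are therefore uniformly transversal.

### 4.1. Camera Gadgets

In this subsection all constants are absolute. The number $\eta$ is a sufficiently small bound on the residuals under discussion, and all configurations are admissible.

**The frame.** Each node has its own copy of a fixed scene, consisting of:

* the five constant points used in (5) and in $B'$, the points $[0],[\frac12],[-2]$, and a *beacon* $G=(1000,-100,100)$;
* for each $\Pi_i$, a *hinge* point $(i,10,0)$ and a *rail camera* at $(i,-10,-10)$ looking along $+\xi_3$;
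* for $\Pi_*$, a hinge $(10,0,0)$ and a rail camera at $(-10,0,-10)$ looking along $+\xi_3$;
* an *input camera* at $[-1]$ looking along $+\xi_2$;
* for each of these five cameras, six generic rational points that it observes;
* two *base cameras* at equal height below all these points, which look along $+\xi_3$ and observe all of them.

All measurements are exact and rational. Three non-collinear points of Alice's copy are identified with their counterparts in Bob's. We normalize using Alice's base cameras.

**Lemma 4.1.** *If the frame residuals are at most $\eta$, the configuration can be normalized, and the frame is then within $O(\eta)$ of its true position.*

*Proof.* Consider one copy. Let $E=[t]_\times R$ be the essential matrix of its base cameras, with $t$ a unit vector. If the centres coincide, let $t$ be any unit vector. The predicted images satisfy the epipolar equations exactly, so the measured ones satisfy them up to $O(\eta)$.

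By genericity the measured equations have rank eight. Thus $E=\pm E^*+O(\eta)$, where $E^*$ is the true matrix. This cannot hold for every $t$, so the centres are distinct.

The map $(R,t)\mapsto E$ is equivariant under a transitive action of $SO(3)^2$ and has finite fibres, so it is a smooth covering of its image. Hence $(R,t)$ is within $O(\eta)$ of one of the four factorizations of $\pm E^*$. Three of these put a generic point behind a camera [10, §9.6], and are excluded for small $\eta$.

After a similarity, triangulation locates every point to $O(\eta)$. For each remaining camera, the linear resection equations of six generic points have rank eleven [10, Ch. 7]. They determine its matrix up to scale and $O(\eta)$, and $R\in SO(3)$ fixes the scale.

Finally, the similarities for the two copies agree to $O(\eta)$ on three non-collinear points. They therefore differ by $O(\eta)$. ∎

**Blocks.** A *sight* of three points is a new camera in which all three are measured at $(0,0)$ and $G$ is measured at $(100,0)$.

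A *tie* of a point $W$ to a plane consists of a new point $V$ and a sight of $F,V,W$, where $F$ is the plane's hinge. The point $V$ is also measured at $(0,0)$ in the plane's rail camera. We use three kinds of block.

* A *step block* consists of a new point $W$, a sight of $A,B,W$, and a tie of $W$ to the target plane.
* An *input block* consists of a new point $W$ and a new *stop camera*. The input camera measures $W$ at $(0,0)$. The stop camera measures $W$ and $[-2]$ at $(0,0)$, and $(1,0,0)$ at $(1,0)$.
* An *output block* ties an existing point $W$ to $\Pi_*$.

With the frame held fixed, we divide the variables of each block as follows.

| Block | Parameters | Unknowns | Number of unknowns and of equations |
|---|---|---|---|
| step | $A,B$ | $W$, $V$, two cameras | 18 |
| input | $W_2$ | $W_1,W_3$, one camera | 8 |
| output | $W_1,W_3$ | $W_2$, $V$, one camera | 10 |

Each block is a square system. This is what will allow us to exclude stationary points.

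**Lemma 4.2.** *There is $c>0$ such that the following holds, after normalization, whenever the residuals of the frame and of a block are at most $\eta\le c$.*

*(i) In an input block, $W=[a]+O(\eta)$ for some $a\in[-1,1]$. The stop camera is within $O(\eta)$ of a fixed pose at $[1]$.*

*(ii) Consider a step block with $(A,B)$ within $c$ of a nominal pair, or an output block with $W$ within $c$ of the origin. For the same parameters and the true frame, the block has a unique exact solution, which depends smoothly on the parameters. The unknowns are within $O(\eta)$ of it. In this solution $W=\langle A,B\rangle_i$ for a step, and $W_2=0$ for an output.*

*Proof.* We use two observations. First, if a camera sees two bounded points at an angle whose sine exceeds $1/2$, its centre is bounded, by the sine rule. This applies to every sight and stop camera in the statement. Second, a point $X$ measured at $(0,0)$ by a camera with bounded centre is within $O(\eta)(1+\|X\|)$ of the optical axis.

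*Sights.* Suppose two points of a sight are known to $O(\eta)$, have norm at most 11, and are at least $1/5$ apart. Then the axis is $O(\eta)$-close to their line.

The nominal lines lie in $\xi_3=0$. Their unit direction $d$ is $(0,-1,0)$ or is a positive multiple of $(1,s,0)$ with $|s|\le6$. For these lines and all nearby ones, $G\cdot d\ge60$, and the distance from $G$ to the line is between 90 and 1100.

Up to $O(\eta)$, the depth of $G$ is one hundredth of this distance. So the centre satisfies $Z\cdot d\ge48$, and positive depth forces the camera to look along $-d$. The image of $G$ now fixes both the centre and the rotation about the axis, smoothly and up to $O(\eta)$.

*Ties.* The point $V$ is within $O(\eta)(1+\|V\|)$ of the true axis of the rail camera. That axis lies in the target plane $\Pi$, at distance 20 from $F$. Thus $\|V-F\|=\Omega(1+\|V\|)$. The axis of the sight therefore passes within $O(\eta)$ of $F$ and makes an angle $O(\eta)$ with $\Pi$. Hence
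$$\operatorname{dist}(W,\Pi)=O(\eta)(1+\|W\|).$$

*Proof of (ii).* For an output, this gives $W_2=O(\eta)$. For a step, the first sight is fixed by $A$ and $B$, so $W$ is also within $O(\eta)(1+\|W\|)$ of the line $AB$. Transversality gives $\|W-\langle A,B\rangle_i\|=O(\eta)(1+\|W\|)$. For small $\eta$ this bounds $W$, and the error is $O(\eta)$.

In both cases, $F$ and $W$ now fix the sight of the tie. The same transversality argument locates $V$ at the intersection of $FW$ with the rail axis. With $\eta=0$, these constructions produce the exact solution and show that it is unique and smooth.

*Proof of (i).* The point $W$ lies in a narrow forward cone of the input camera, and $[-2]$ lies behind that camera. Their distance is therefore $\Omega(1+\|W\|)$. As for a tie, the axis of the stop camera is $O(\eta)$-close to the $\xi_2$-axis.

The image of $(1,0,0)$ leaves two poses: near $[1]$ looking along $-\xi_2$, or near $[-1]$ looking along $+\xi_2$. The second has $[-2]$ behind it. Positive depth then confines $W$ between the input camera and the stop camera. ∎

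We also need the linearized statement. Let $q$ be the unknowns of a block, $u$ its parameters, and $q^\circ(u)$ its exact solution. For an input block, assume $|W_2|\le0.8$. All depths are then $\Omega(1)$, so the residuals have bounded first and second derivatives.

Apply Lemma 4.2 with the true frame. It bounds $|q-q^\circ|$ by a constant times the block residual. So the square Jacobian with respect to $q$ has a bounded inverse at $q^\circ$, and also at distance $O(\eta)$ from it. If a variation fixes the frame and changes the block residual at rate $\dot r$, it follows that

$$\dot q=\big(Dq^\circ(u)+O(\eta)\big)\dot u+O(|\dot r|). \tag{6}$$

We summarize the scene as follows.

> **Construction 1.** Given $\Phi$ from section 3.2 and an integer $k$:
> 1. Build the frame, and one input block for each input of $\Phi$.
> 2. Implement every gate by step blocks, using (5).
> 3. Halve each output $k$ times, using (5).
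> 4. Attach an output block to each of the $N$ resulting points.
>
> The blocks of a gate belong to the node that owns the gate, and use that node's frame. All other blocks belong to Alice.

If $\Phi$ has size $s$, there are $O(s+Nk)$ cameras, points and observations. All measurements come from one fixed finite set of rationals. The shared points are three frame points and one point for each gate value that crosses between the nodes.

### 4.2. Landscape Analysis

**Proposition 4.3.** *There is an absolute constant $C_1\ge1$, independent of $\alpha$, such that the following holds for a suitable $k=O(\Delta)$. Let $p$ be admissible with*

$$\eta:=\sqrt{f(p)}\le\frac{\varepsilon\,2^{-k}}{2C_1}. \tag{7}$$

*Then $p$ can be normalized. Its input points are then $[w_j]+O(\eta)$ for some $w\in[-1,1]^N$ with*

$$|\Phi(w)|\le C_12^k\eta. \tag{8}$$

*Its positions are $O(1)$, its depths are $\Omega(1)$, and $\eta\le2^{O(\Delta)}\|\nabla f(p)\|_2$. Moreover, $f$ has exactly one normalized admissible zero.*

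*Proof.* Let $K=2^{O(\Delta)}$ be large enough to bound $|D\Phi|$, the inverse in Lemma 3.2(a), and the amplification factors below. It does not depend on $k$. Choose $k=O(\Delta)$ so that $kK^22^{-k}$ is below a small absolute constant.

*Positions.* Lemmas 4.1 and 4.2(i) give the normalization and the vector $w$. By Lemma 4.2(ii), a step multiplies errors by at most a constant and adds $O(\eta)$. By induction on depth, each point in the implementation of $\Phi$ is within $K\eta$ of its exact position for input $w$. Since $K\eta$ is small, the lemma applies at every stage.

Let $Y_0,\dots,Y_k$ be the successive halvings of output $j$. Let $H$ be the exact two-step halving map. It takes values in $\Pi_0$ and satisfies $H(Y)=Y/2$ for $Y\in\Pi_0$. Each $Y_i$ is the result of a step onto $\Pi_0$, so it is within $O(\eta)$ of that plane. Therefore $Y_{i+1}=Y_i/2+O(\eta)$, and
$$Y_i=2^{-i}Y_0+O(\eta).$$

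The output block makes the second coordinate of $Y_k$ equal to $O(\eta)$. Thus $|\Phi_j(w)|\le O(2^k\eta)+K\eta$, which proves (8) because $K\le2^k$.

By (7), Lemma 3.2(a) applies to $w$. In particular $|w|\le3/4$, so the input points stay away from the input and stop cameras. The bounds on positions and depths follow. If $\eta=0$, then $w$ is the unique zero of $\Phi$ and determines $p$. Conversely, that zero gives an exact solution.

*The Jacobian.* Let $J$ be the Jacobian of the non-frame residuals with respect to the non-frame variables. In the table above, $N$ input coordinates are never counted as unknowns, and $N$ output coordinates are counted twice. So $J$ is square.

Suppose $J\dot p=\dot r$. Let $\omega\in\mathbb R^N$ collect the second coordinates of the variations of the input points, and put $\mathbf e=(0,1,0)$. The coefficient matrices in (6) are within $O(K\eta)$ of their values at the exact positions for $w$. By induction on depth and the chain rule, after the enlargement of $K$ allowed above,

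$$\dot Y_0=(D\Phi(w)\omega)_j\,\mathbf e+O\big(K(\eta|\omega|+|\dot r|)\big). \tag{9}$$

Let $P_i=2DH$, evaluated at the point of $\Pi_0$ nearest to $Y_i$. This is a bounded linear projection onto $\Pi_0$, so $P_{i'}P_i=P_i$ for all $i,i'$. With $v_i=2^i\dot Y_i$, equation (6) gives
$$v_{i+1}=P_iv_i+O(\eta|v_i|)+O(2^i|\dot r|).$$
Unrolling this recursion yields, for $i\ge1$,
$$v_i=P_0v_0+O\big(k\eta\max_{i'}|v_{i'}|\big)+O(2^k|\dot r|).$$
Since $k\eta$ is small, $\max_i|v_i|=O(|v_0|+2^k|\dot r|)$.

For the output block, (6) says that $\mathbf e\cdot v_k=O(\eta|v_k|+2^k|\dot r|)$. Combining these estimates with (9) and $P_0\mathbf e=\mathbf e$, for every $j$, we obtain
$$|D\Phi(w)\omega|=O\big(kK\eta|\omega|+2^k|\dot r|\big).$$
The left side is at least $|\omega|/K$, and $kK^2\eta$ is small. Hence $|\omega|=O(K2^k|\dot r|)$. Equation (6) then bounds every other component of $\dot p$ by $2^{O(\Delta)}|\dot r|$. The dimension is at most $2^{O(\Delta)}$, so
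$$\|J^{-1}\|_2\le2^{O(\Delta)}.$$

*The gradient.* Split $r$ into the frame residuals $r_F$ and the rest, $r_B$. The non-frame part of $\nabla f$ is $2J^{\mathsf T}r_B$. Thus $\|r_B\|\le2^{O(\Delta)}\|\nabla f\|$.

The frame part of $\nabla f$ is $2J_F^{\mathsf T}r_F$, where $J_F$ is the Jacobian of $r_F$, plus a term of norm at most $2^{O(\Delta)}\|r_B\|$. Let $v$ be the displacement of the frame from its true position, in a fixed chart. Lemma 4.1 gives $\|v\|=O(\|r_F\|)$, and Taylor's formula gives $J_Fv=r_F+O(\|v\|^2)$. So $\langle J_F^{\mathsf T}r_F,v\rangle\ge\|r_F\|^2/2$. It follows that
$$\|r_F\|=O(\|J_F^{\mathsf T}r_F\|)\le2^{O(\Delta)}\|\nabla f\|.\qquad∎$$

### 4.3. The Initial Estimate

Place the frame and all input and step blocks exactly as for the input $w^0$. In each output block, place the camera and the point $V$ as if $W$ were the origin. Only the observations of $W$ in these blocks have nonzero residuals. Hence $\sqrt f\le C_22^{-k}\|\Phi(w^0)\|_2$ for an absolute constant $C_2\ge1$.

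Define $p^0$ by carrying out this computation with $O(\Delta)$-bit numbers, storing rotations as rational quaternions. Rounding errors grow by a factor of at most $2^{O(\Delta)}$. With enough bits, Lemma 3.2(c) gives
$$\sqrt{f(p^0)}\le6C_2\varepsilon\alpha2^{-k}.$$
The nodes can compute their parts of $p^0$ by exchanging the rounded crossing values once.

Now fix $\alpha\le1/(12C_1C_2)$. Then (7) holds on the whole initial sublevel set. That set is bounded, and it is closed because its depths are bounded away from zero. By Proposition 4.3, **the instance is $2^{O(\Delta)}$-benign.**

Call the input point of the marked coordinate the *marked point*, and put $c_0=(12C_1C_2)^{-2}$. By (8) and Lemma 3.2(b), every normalized admissible $p$ satisfies

$$f(p)\le c_0f(p^0)\ \Longrightarrow\ \text{the marked point is within $1/8$ of }[\beta-\tfrac12]. \tag{10}$$

## 5. Lower Bounds

An algorithm *refines* an instance if it outputs the position of the marked point in $p^*$ to within $1/4$. This is a weak requirement. By (10), it is met by any method that reaches an admissible $p$ with $f(p)\le c_0f(p^0)$, since Alice can normalize using her own cameras. In particular, it is met by finding any admissible stationary point that is no worse than $p^0$.

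### 5.1. Communication

**Theorem 5.1.** *For every sufficiently large $m$ there are two families of $\kappa$-benign calibrated instances on two nodes. Their instances have at most $m$ cameras and $O(m)$ observations, with measurements from a fixed finite set, and the following parameters.*

| | Shared points | $\kappa$ | Bits per entry of $p^0$ |
|---|---|---|---|
| Family I | $7$ | $2^{O(\log^8m)}$ | $O(\log^8m)$ |
| Family II | $O(\log^4m)$ | $m^{O(1)}$ | $O(\log m)$ |

*On either family, a protocol that refines every instance with probability at least $2/3$ must exchange $\Omega(m/\log^3m)$ bits. A deterministic protocol with $O(m\log m)$ bits exists.*

*Proof.* Apply Construction 1 to the lifted tables of section 3.1, using the four-wire circuit for Family I and the original circuit for Family II. There are $O(T\log^4T)$ cameras and observations, so we may take $T=\Theta(m/\log^4m)$. Sections 3.2 and 4.3 give the entries of the table.

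Given their blocks of the lifted tables, the nodes build their observations without communication. They compute $p^0$ using polylogarithmically many bits, and then run the refinement protocol. By (10) applied to $p^*$, a successful output is within $3/8$ of $[\beta-\frac12]$, and so determines $\beta$. By (2), the protocol costs $\Omega(T\log T)=\Omega(m/\log^3m)$ bits.

For the upper bound, Bob sends his observations, at $O(\log m)$ bits each. These determine $p^*$. ∎

On Family I, a round of the algorithm of [7] needs to exchange only the 21 shared coordinates. With words of polylogarithmic length, it cannot refine the whole family in fewer than $m/\operatorname{polylog}m$ rounds. No choice of penalty, metric, acceleration or local solver changes this.

The same bound applies to second-order methods. Levenberg–Marquardt can be distributed by exchanging Schur complements on the shared coordinates, at $O(1)$ words per iteration. With polylogarithmic word length it too needs $m/\operatorname{polylog}m$ iterations. Each linearized problem needs only a constant number of words, so the obstruction is nonlinear.

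### 5.2. Parallel Time

Suppose now that communication is free. The linear system of one iteration can be solved in polylogarithmic parallel time [6]. The refinement as a whole is unlikely to admit this.

**Theorem 5.2.** *For some absolute constant $a$, refining $m^a$-benign calibrated instances with $m$ cameras and $O(\log m)$-bit entries is P-hard under NC reductions. Unless P = NC, it cannot be done in polylogarithmic time by polynomially many processors.*

*Proof.* We reduce from the circuit value problem [15]. Take a Boolean circuit with fixed inputs and $T$ gates in topological order, the last being the output. Let $\sigma_t$ consist of the binary code of $t$, the values of the first $t$ gates, and $T-t$ zeros. The answer $\beta$ is the value of the circuit.

To test whether $\sigma=\sigma_t$, check the counter, the zeros, and each of the first $t$ gates against its recorded inputs. All these checks run in parallel. The neighbouring strings are obtained by changing the counter and erasing or evaluating one gate. So the sequence has a uniformly constructible checker of polynomial size and depth $\Delta=O(\log T)$.

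Lemma 3.2 and section 4 give an instance with $T\le m\le T^{O(1)}$ cameras that is $T^{O(1)}$-benign. Its observations are obtained by local substitution. Its initial estimate requires $O(\log T)$ layers of arithmetic on $O(\log T)$-bit numbers. The reduction is therefore in NC, and refinement reveals $\beta$ by (10). ∎

## 6. Conclusion

We have determined, to within a factor $O(\log^4m)$, the communication needed to refine a family of calibrated scenes whose two halves share seven points. It is essentially the cost of moving one half to the other node. Exact data, bounded depths and the absence of spurious stationary points below the initial error do not lower it. A guarantee of substantially less communication, for consensus or for any other method, therefore needs further assumptions on the scene, the partition or the initialization.

The scenes are far from photographic ones. They contain very long tracks, coincident points, and points aligned with camera centres, and they do not conflict with the speed-ups measured in [7]. It remains open whether a constant number of shared points can be combined with polynomial $\kappa$, and whether the bound extends to projective cameras.
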